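# ON THE LIMIT SETS OF DYKSTRA'S ITERATIVE FITTING PROCEDURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dykstra's procedure for I-projecting a strictly positive distribution $r$ onto an intersection $E$ of closed convex sets need not converge, even on a finite space. Suppose that $E$ has more than one member and that at least seven cells have mass zero under all its members. Then, for every such $r$, we can write $E$ as an intersection of two closed convex sets for which neither the iterates nor their averages converge. If the masses of $r$ on those cells may also be chosen, the possible limit sets are exactly the nonempty compact connected subsets of $\{p\in E: I(e\|p)<I(e\|r)\text{ for all }e\in E\}$.

*Key words and phrases.* Iterative fitting, I-projection, limit set, nonconvergence.

## 1. Introduction

This paper describes the limit sets of Dykstra's (1985) procedure when the constraints jointly force several cells to be empty. Two estimates hold for every run of the procedure. The steps are square summable, and every cluster point is feasible and at least as close as the starting distribution to each feasible distribution. We prove converses to these estimates. Theorem 2.1 makes the iterates follow a prescribed sequence, under hypotheses only slightly stronger than the two necessary conditions. Theorem 2.2 deduces the characterization stated in the abstract.

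Csiszár (1975) proved convergence for linear families on a finite space. Dykstra (1985) treated convex sets under a condition on the iterates, and Winkler (1990, Theorem 2.1) stated that the condition can be dropped. Our results contradict that statement, and we locate the gap in its proof. Bauschke and Lewis (2000, Theorem 3.2) proved convergence when the intersection contains a strictly positive distribution; see also Censor and Reich (1998) and Pinto and Pischke (2024). Bhattacharya (2006) treated general spaces under assumptions that include a uniform bound on the masses of the measures being projected. Our examples satisfy neither hypothesis. In Euclidean distance the procedure converges whenever the intersection is nonempty [Boyle and Dykstra (1986)].

Building a convex set around an intended orbit is a known device; compare Hundal (2004). Bolte and Pauwels (2022) obtained nonconvergent descent methods from specially constructed convex functions, and Bauschke and Noll (2013) obtained a continuum of cluster points for alternating projections between nonconvex sets. Here the divergence is the usual one, both sets are convex, and one of them is a fixed linear family.

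Let $X$ be a finite set of cells. Products, quotients and logarithms of vectors are taken cell by cell, $\langle\cdot,\cdot\rangle$ is the usual inner product, and $\|\cdot\|$ is the $\ell^1$ norm. For a distribution $p$ and a measure $s$, put $I(p\|s)=\langle p,\ln(p/s)\rangle$ if $p\ll s$, and $I(p\|s)=\infty$ otherwise. The I-projection of $s$ onto a set minimizes $I(\cdot\|s)$ over that set. It does not change when $s$ is multiplied by a positive constant.

**Theorem 1.1** [Csiszár (1975)]. *Let $F$ be a convex set of distributions, and let $q\in F$ satisfy $I(q\|s)<\infty$. Then $q$ is the I-projection of $s$ onto $F$ if and only if*

$$I(p\|s)\ge I(p\|q)+I(q\|s)\qquad(p\in F).\tag{1.1}$$

For strictly positive $q$ and $s$, (1.1) says that $q$ minimizes $\langle\ln(q/s),\cdot\rangle$ over $F$.

Section 2 gives the procedure and the proofs. Section 3 applies the results to a $3\times3$ table with a symmetry constraint.

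## 2. The procedure and its limit sets

Let $r$ be a strictly positive distribution. Let $E_1,\dots,E_t$ be closed convex sets of distributions with nonempty intersection $E$, and let $\pi(r)$ be the I-projection of $r$ onto $E$.

**Dykstra's algorithm.** Put $p_{1,0}=r$ and $p_{n+1,0}=p_{n,t}$. For $i=1,\dots,t$, let $p_{n,i}$ be the I-projection onto $E_i$ of

$$s_{n,i}=p_{n,i-1}\,(s_{n-1,i}/p_{n-1,i}),$$

where the last factor is $1$ for $n=1$. A cell that has received mass zero is discarded from then on.

These projections exist [Winkler (1990), Lemma 2.1]. On the cells not discarded, induction gives

$$\frac{p_{n,i}}{s_{n,i}}=\prod_{l\le n}\frac{p_{l,i}}{p_{l,i-1}},\qquad \frac{p_{n,t}}{r}=\prod_{i=1}^t\frac{p_{n,i}}{s_{n,i}}.\tag{2.1}$$

Let $S$ be the set of cells charged by some member of $E$, and call the remaining cells *null*. For a measure $\rho$ that is positive on $S$, define

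$$R(\rho)=\{p\in E:\ I(e\|p)<I(e\|\rho)\text{ for all }e\in E\}.$$

Thus $p\in E$ belongs to $R(\rho)$ exactly when its support is $S$ and $\langle e,\ln(p/\rho)\rangle>0$ for all $e\in E$. Only the restriction of $\rho$ to $S$ matters.

The estimates behind the first lemma go back to Dykstra (1985); see also Bhattacharya (2006, Lemmas 3.4 and 3.5).

**Lemma 2.1.** *Suppose $r\notin E$. Then $\sum_{n,i}\|p_{n,i}-p_{n,i-1}\|^2<\infty$. The sequences $(p_{n,i})_n$ all have the same set of cluster points, and it is a nonempty compact connected subset of $R(r)$.*

**Proof.** By (1.1) and induction, every iterate is positive on $S$. Put $v_{n,i}=I(p_{n,i}\|s_{n,i})$, so that $v_{1,i}=I(p_{1,i}\|p_{1,i-1})$. For $n\ge2$, (1.1) gives

$$v_{n,i}=I(p_{n,i}\|p_{n,i-1})+\langle p_{n,i},\ln(p_{n-1,i}/s_{n-1,i})\rangle\ge I(p_{n,i}\|p_{n,i-1})+v_{n-1,i}.$$

For $e\in E$, (2.1) and (1.1) now give

$$I(e\|r)-I(e\|p_{n,t})\ge\sum_i v_{n,i}\ge\sum_{l\le n}\sum_i I(p_{l,i}\|p_{l,i-1}).$$

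The double series therefore has a finite sum $v$, which is positive because $r\notin E$. Pinsker's inequality gives square summability of the steps. Hence the cluster points do not depend on $i$ and lie in $E$. They form a compact connected set, as they do for any bounded sequence in a Euclidean space whose steps tend to zero. By lower semicontinuity, each cluster point $p$ satisfies $I(e\|p)\le I(e\|r)-v$. □

We call this set of cluster points the *limit set*.

For the converse, fix a set $Z$ of six null cells. Group them into three pairs, each with a plus cell and a minus cell. In the construction $t=2$, and $E_2$ consists of all distributions that give equal mass to the two cells of each pair. Put $T=X\setminus Z$ and $\bar r=r(\cdot\mid T)$. For a positive vector $x$, let $x^\sharp$ be obtained by replacing both entries of each pair by their geometric mean.

**Lemma 2.2.** *Let $x_n$, $n\ge N$, be strictly positive distributions, and put*

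$$w_n=\sum_{N\le l<n}\ln(x_l/x_l^\sharp),\qquad y_n=\ln\frac{x_n}{r/r(T)}+w_n .$$

*Let $E_1$ be the closed convex hull of $E\cup\{x_m:m\ge N\}$. Suppose that*

$$\langle y_n,x\rangle\ge\langle y_n,x_n\rangle\quad\text{for all }n\ge N\text{ and }x\in E\cup\{x_m:m\ge N\}.\tag{2.2}$$

*Then the two iterates of cycle $n-N+1$ are $x_n$ and $x_n^\sharp/\|x_n^\sharp\|$.*

**Proof.** Assume the assertion for the earlier cycles. By (2.1), the measure projected onto $E_1$ is proportional to $re^{-w_n}$, and hence to $x_ne^{-y_n}$. Its projection is $x_n$, by (2.2) and Theorem 1.1. The measure projected onto $E_2$ is then proportional to $x_ne^{w_n}=x_n^\sharp e^{w_{n+1}}$. The vector $w_{n+1}$ vanishes on $T$ and has opposite entries on each pair, so it is orthogonal to $E_2$. Theorem 1.1 applies again. □

We construct $x_n$ first on $T$ and then on $Z$. Put

$$a_n=n^{-1/2}(\ln n)^{-3},\qquad \kappa_n=n^{-1}(\ln n)^{-2}.$$

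For a large integer $N$, define

$$N_0=N,\qquad \ell_k=\lceil(\ln N_k)^2\rceil,\qquad N_{k+1}=N_k+2\ell_k.$$

The times $N_k\le n<N_{k+1}$ form *epoch* $k$, which has two halves of length $\ell_k$. In the construction, constants in $O(\cdot)$ do not depend on $N$ or on the time indices. A term $o(1)$ tends to zero as $N\to\infty$, uniformly in those indices.

For distributions $g'\ll g$ on $T$, write

$$L(g,g')=\langle g',\ln(g/\bar r)\rangle=I(g'\|\bar r)-I(g'\|g).$$

We use one elementary fact about exponential arcs. For positive $g,g'$ let $f=\ln(g'/g)$ and $\psi(\tau)=\ln\langle g,e^{\tau f}\rangle$. Then $I(ge^{\tau f-\psi(\tau)}\|g)$ has derivative $\tau\psi''(\tau)$, and $\psi''(\tau)$ is a variance of $f$. In particular,

$$I(g'\|g)\le\tfrac12\max|\ln(g'/g)|^2.\tag{2.3}$$

**Lemma 2.3.** *Let $q_n$ be distributions on $S$ with $\|q_{n+1}-q_n\|=O(a_n)$, all of whose cluster points lie in $R(\bar r)$. There is a $V>0$ such that, for every large $N$, some strictly positive distributions $g_n$, $n\ge N$, on $T$ have the following properties, where $V_n=V+2\sum_{N\le l<n}\kappa_l$.*

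(a) $\max|\ln(g_{n+1}/g_n)|=O(a_n)$ *and* $\max|\ln g_n|=O(\ln n)$.

(b) *The numbers $c_n=I(g_n\|\bar r)-V_n$ are nonnegative and $O(1)$. They vanish in epoch $0$, and $\liminf c_n>0$.*

(c) $L(g_n,g)\ge V_{n+1}$ *if $g\in E$, or if $g=g_m$ with $m\ge n+2$.*

(d) $g_n(S)\to1$, *and $g_n(\cdot\mid S)=q_{n-N+1}$ for all large $n$.*

**Proof.** Let $\Gamma$ be the set of cluster points of $(q_n)$. By compactness, $L\ge3\delta$ on $\Gamma\times E$ for some $\delta>0$. Put $b=\bar r(T\setminus S)$. For a distribution $q$ on $S$, let $G(q,\lambda)$ equal $(1-\lambda b)q$ on $S$ and $\lambda\bar r$ on $T\setminus S$. Then

$$L\big(G(q,\lambda),G(q',\lambda')\big)=(1-\lambda'b)\,[L(q,q')+\ln(1-\lambda b)]+\lambda'b\ln\lambda .$$

The last term is at least $\lambda\ln\lambda$ when $\lambda'\le\lambda\le1$. Let $U$ be the set of distributions on $S$ within distance $\zeta$ of $\Gamma$. We can fix $\zeta\in(0,\frac12)$ so small that the entries of members of $U$ are bounded away from zero and

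$$L\big(G(q,\lambda),G(q',\lambda')\big)\ge2\delta\tag{2.4}$$

whenever $q\in U$, $q'\in U\cup E$, $0<\lambda\le\zeta$ and $0\le\lambda'\le\lambda$.

Fix $p\in\Gamma$. Put $g^*=G(p,\zeta)$ and $f=\ln(g^*/\bar r)$, and let $g^\tau=\bar re^{\tau f-\psi(\tau)}$, $0\le\tau\le1$, be the exponential arc from $\bar r$ to $g^*$. Write $H(\tau)=I(g^\tau\|\bar r)$. By (2.4), $H(1)\ge2\delta$, so $f$ is not constant and $\psi''>0$. Since $\psi(0)=\psi(1)=0$, we have $\psi\le0$ on $[0,1]$. Since $H(\tau)=O(\tau^2)$, we can choose $\tau_0\in(0,1)$ with $V:=H(\tau_0)<\delta\tau_0$. For large $N$,

$$V_\infty:=\lim V_n<2\delta\tau_0.$$

The sequence first follows the arc: $g_n=g^{\tau_n}$, where $H(\tau_n)=V_n$ for $N\le n\le N_1$, and thereafter

$$H(\tau_{n+1})=\min\{H(\tau_n)+a_n,\ H(1)\}.$$

It reaches $g^*$ at some time $M$. Since $2\kappa_n\le a_n$ and $H'$ is bounded away from zero on $[\tau_0,1]$, the bounds in (a) and (b) hold up to time $M$.

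Choose $M'\ge2M$ such that $\|q_{M'-N+1}-p\|\le\zeta$ and $q_{n-N+1}\in U$ for all $n\ge M'$. Let $q'_n$ move at constant speed along the segment from $p$ to $q_{M'-N+1}$ during $M\le n\le M'$, and let $q'_n=q_{n-N+1}$ afterward. Its steps are at most $2/M'$ on the segment, and they are $O(a_n)$ afterward because $n\ge2N$. Define

$$g_n=G(q'_n,\zeta M/n)\qquad(n\ge M).$$

Now (a) and (d) follow from the definition. By (2.4), $c_n\ge2\delta-V_\infty>0$ for $n\ge M$. Since $I(\cdot\|\bar r)$ is bounded, this completes (b).

For $n\ge M$, (c) follows from (2.4). If $n<M$, and either $g\in E$ or $g=g_m$ with $m\ge M$, then

$$L(g_n,g)=\tau_nL(g^*,g)-\psi(\tau_n)\ge2\delta\tau_0>V_\infty.$$

Finally, let $n+2\le m<M$. The quantity $L(g_n,g_m)=\tau_n\psi'(\tau_m)-\psi(\tau_n)$ increases with $m$. By (a), (b) and (2.3), it is therefore at least

$$L(g_n,g_{n+2})\ge V_{n+2}-O(a_n^2)\ge V_{n+1}.\qquad\square$$

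**Theorem 2.1.** *Let $r$ be strictly positive, and let $E$ be a nonempty closed convex set of distributions with at least six null cells. Define $Z$, $E_2$ and $\bar r$ as above. Let $q_n$ be any distributions on $S$ whose cluster points lie in $R(\bar r)$ and which satisfy*

$$\|q_{n+1}-q_n\|=O\big(n^{-1/2}(\ln n)^{-3}\big).$$

*Then there is a closed convex set $E_1$ with $E_1\cap E_2=E$ for which all iterates of Dykstra's algorithm are strictly positive and, for $i=1,2$,*

$$p_{n,i}(S)\to1,\qquad p_{n,i}(\cdot\mid S)=q_n\quad\text{for all large }n.$$

**Proof.** Take $g_n$ and $c_n$ from Lemma 2.3. Call the three pairs the *clock*, *pair* $0$ and *pair* $1$. Pairs $0$ and $1$ will take turns contributing $-c_n$ to $\langle y_n,x_n\rangle$. While one does so, the other accumulates a larger correction, so that it can take over with less mass. The clock keeps the algorithm from returning to earlier points.

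Put

$$Y_k=2^{N_k},\qquad\sigma_k=Y_k^{-2},\qquad W_n=64^n,\qquad\gamma_n=\kappa_n/W_n.$$

On any one pair, write $w_n=(\omega_n,-\omega_n)$, so that

$$\omega_N=0,\qquad\omega_{n+1}=\omega_n+\tfrac12\ln(x_n^+/x_n^-).$$

For $n$ in epoch $k$, define $x_n$ on $Z$ recursively by Table 1. Pair labels are read modulo $2$. On $T$ put $x_n=(1-\mu_n)g_n$, where $\mu_n$ is the total mass assigned to $Z$.

TABLE 1. *Masses on the three pairs at time $n$ in epoch $k$*

| Pair | Plus cell | Minus cell |
|---|---|---|
| Clock | $\gamma_n$ | $\gamma_ne^{-126W_n}$ |
| Pair $k$ | $\sigma_k$ | $\sigma_k+c_n/Y_k$ |
| Pair $k+1$, first half of the epoch | $\sigma_k$ | $\sigma_k$ |
| Pair $k+1$, second half of the epoch | $\sigma_k$ | $\sigma_ke^{\omega_n-Y_{k+1}}$ |

*The corrections.* Consider pair $k+1$ in epoch $k$. In the first half, $\omega_n$ is constant. In the second half, $Y_{k+1}-\omega_n$ is halved at each step. On pair $k$, each step lowers $\omega_n$ by $\frac12\ln(1+c_nY_k)$, which is $O(N_k)$ and is zero in epoch $0$. By induction, $\omega_n\ge0$ on both pairs, and for $k\ge1$ pair $k$ satisfies

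$$(1-2^{-\ell_{k-1}})Y_k-O(N_k\ell_k)\le\omega_n\le Y_k\tag{2.5}$$

from the start of epoch $k$ to the middle of epoch $k+1$. In particular, the exponent in the last row of the table is never positive. Hence $\mu_n=O(1/Y_k)$, and $x_n$ is a strictly positive distribution for large $N$.

The entry of $y_n$ on the minus cell of pair $0$ or $1$ is $-\omega_n+O(n)$, except in the last row of the table, where it is $-Y_{k+1}+O(n)$. All four entries of $y_n$ on these pairs are $O(Y_{k+1})$.

*The three parts of $\langle y_n,x_m\rangle$.* Let $n$ be in epoch $k$ and $m$ in epoch $j$. Call $m$

- *near* if $j\in\{k,k+1\}$, or if $j=k-1$ and $n$ is in the first half of its epoch;
- *late* if $j\ge k+2$;
- *early* otherwise.

Put $d=|m-n|$. For near $m$ we have $d=O((\ln n)^2)$. For early $m$ we have $d\ge\ell_k$, because $2\ell_{k-1}\ge\ell_k$. In that case $N_{k+1}-N_j\le d+4\ell_k\le5d$.

Let $B(n,m)$ be the contribution of pairs $0$ and $1$. On these four cells, $x_m$ consists of mass $c_m/Y_j$ on the minus cell of pair $j$, together with a remainder whose entries lie in $[0,\sigma_j]$. Writing $y_n^-$ for the entry of $y_n$ on that minus cell, we have

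$$B(n,m)=c_m\,y_n^-/Y_j+O(Y_{k+1}/Y_j^2).$$

For near $m$, the preceding description gives $y_n^-\ge-Y_j-O(n)$, and $Y_{k+1}/Y_j^2=2^{-n+O((\ln n)^2)}$. For other $m$ we use $|B(n,m)|=O(Y_{k+1}/Y_j)$. Since $2^{-\ell_{k\pm1}}$ decreases faster than every power of $n$, we obtain

$$
\begin{aligned}
B(n,n)&=-c_n+O(n^{-2}),\\
B(n,m)&\ge-c_m-O(n^{-2})&&(m\text{ near}),\\
B(n,m)&=O(n^{-2})&&(m\text{ late}),\\
B(n,m)&=O(32^d)&&(m\text{ early}).
\end{aligned}\tag{2.6}
$$

The first line uses (2.5) if $k\ge1$, and $c_n=0$ if $k=0$.

On the clock, $\omega_n=W_n-W_N$. The plus entry of $y_n$ is $W_n-W_N+O(n)$, and the minus entry is $O(W_n)$. The clock therefore contributes

$$A(n,m)=\kappa_m64^{\,n-m}\big(1-W_N/W_n+o(1)\big).\tag{2.7}$$

Thus $A(n,m)\ge-o(\kappa_n)$ for $m>n$, and $A(n,m)\ge\frac12\kappa_n64^d$ for $m<n$.

The cells of $T$ contribute

$$(1-\mu_m)\,[L(g_n,g_m)+\ln(1-\mu_n)].$$

This is always $O(\ln n)$ by (a). It equals $L(g_n,g_m)+O(n^{-2})$ unless $m$ is early.

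*Verification of* (2.2). Adding the three parts for $m=n$ gives, for large $N$,

$$\langle y_n,x_n\rangle=V_n+A(n,n)+O(n^{-2})\le V_n+\tfrac32\kappa_n.\tag{2.8}$$

We show that every other point in (2.2) gives a larger value.

If $x\in E$, then $\langle y_n,x\rangle=L(g_n,x)+O(n^{-2})$. For such $x$, and for $x=x_m$ with $m$ late, (c) yields

$$\langle y_n,x\rangle\ge V_{n+1}-o(\kappa_n)=V_n+(2-o(1))\kappa_n.$$

Let $m\ne n$ be near. By (a) and (2.3), $I(g_m\|g_n)=O(d^2a_n^2)=o(d\kappa_n)$. Since $L(g_n,g_m)-c_m=V_m-I(g_m\|g_n)$, it follows that

$$\langle y_n,x_m\rangle\ge V_m+A(n,m)-o(d\kappa_n).$$

Also $\kappa_l=(1+o(1))\kappa_n$ for $l$ between $m$ and $n$. The right side is therefore at least $V_n+(2-o(1))d\kappa_n$ if $m>n$, and at least $V_n+(\frac12 64^d-4d)\kappa_n$ if $m<n$. Both exceed the bound in (2.8).

If $m$ is early, then

$$A(n,m)\ge\tfrac12\kappa_n2^{\ell_k}32^d\ge n\,32^d.$$

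The other two parts are $O(32^d+\ln n)$, while the bound in (2.8) is $O(1)$. This proves (2.2) for one sufficiently large $N$, which we now fix.

*The intersection.* Let $E_1$ be as in Lemma 2.2. That lemma and (d) give the assertions about the iterates. All cluster points of $(x_n)$ lie in $E$, so $E\cup\{x_n:n\ge N\}$ is compact and its convex hull is already closed. The plus mass of the clock minus its minus mass is positive at every $x_n$, and is zero on $E_2\supset E$. Hence $E_1\cap E_2=E$. □

The speed allowed in Theorem 2.1 is optimal up to the logarithmic factor, since by Lemma 2.1 any sequence $(q_n)$ followed in this way has square summable steps.

The construction also shows what goes wrong in Winkler's proof. His argument would give, for each $i$ and along any subsequence with $p_{n,i}\to p$,

$$\langle p_{n,i}-p,\ \ln(p_{n,i}/s_{n,i})\rangle\to0,$$

and hence his condition (D). In our construction with $i=1$, this expression is $\langle y_n,x_n-p\rangle$, up to the shift of index. By (2.8) it tends to $V_\infty-I(p\|\bar r)$, which is negative by (b). The gap lies between his displays (2.3) and (2.4), where the limit of $p_{n,i}$ is taken inside a sum with an unbounded number of terms.

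**Theorem 2.2.** *Let $E$ be a nonempty closed convex set of distributions with at least seven null cells. Let $\rho$ be a strictly positive measure on $S$ with total mass less than $1$. For a set $\Gamma$, the following are equivalent.*

(i) *$\Gamma$ is the limit set of Dykstra's algorithm for some strictly positive distribution $r$ that agrees with $\rho$ on $S$, and some representation of $E$ as a finite intersection of closed convex sets.*

(ii) *$\Gamma$ is a nonempty compact connected subset of $R(\rho)$.*

*In* (i) *one can use two sets, one of them linear, and arrange that the averages $n^{-1}\sum_{l\le n}p_{l,i}$ also have $\Gamma$ as their set of cluster points.*

**Proof.** Lemma 2.1 shows that (i) implies (ii).

Assume (ii). By compactness, $\langle e,\ln(p/\rho)\rangle\ge\delta>0$ for all $p\in\Gamma$ and $e\in E$. Extend $\rho$ to a strictly positive distribution $r$ with $-\ln(1-r(Z))<\delta$. This is possible because the remaining mass can be placed on the null cells outside $Z$. Then $\Gamma\subset R(\bar r)$.

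Fix $p\in\Gamma$. Since $\Gamma$ is compact and connected, for each $j$ there is a closed polygon starting at $p$ that has vertices in $\Gamma$, has edges of length at most $1/j$, and passes within $1/j$ of every point of $\Gamma$. Traverse these polygons in turn, visiting every vertex, with the $n$th step of length at most $1/(n\ln n)$. This can be done because these bounds have infinite sum. The resulting sequence $(q_n)$ has cluster set $\Gamma$, and Theorem 2.1 gives $\|p_{n,i}-q_n\|\to0$. The assertion about averages follows from

$$\Big\|q_n-\frac1n\sum_{l\le n}q_l\Big\|\le\frac1n\sum_{l<n}l\,\|q_{l+1}-q_l\|\to0.\qquad\square$$

Nonconvergence itself requires no freedom in the choice of $r$.

**Corollary 2.1.** *Let $E$ be closed and convex, with more than one member and at least seven null cells. For every strictly positive $r$, there is a representation $E=E_1\cap E_2$, with $E_1$ closed and convex and $E_2$ linear, for which neither the iterates nor their averages converge, and $\pi(r)$ is a cluster point of neither.*

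**Proof.** The distribution $\bar r$ charges a null cell, so $\bar r\notin E$. Its I-projection onto $E$ is $\pi(r)$. By (1.1), $\pi(r)$ has support $S$, and $L(\pi(r),e)\ge I(\pi(r)\|\bar r)>0$ for all $e\in E$. Thus $R(\bar r)$ contains a neighborhood of $\pi(r)$ in $E$. Let $\Gamma$ be a nondegenerate closed segment in this neighborhood that avoids $\pi(r)$, and apply the last paragraph of the preceding proof. □

The set $E_1$ depends on $r$ and is built from infinitely many points. We have not determined the least number of null cells that permits nonconvergence. When $r$ is fixed on all of $X$, the sufficient condition $\Gamma\subset R(\bar r)$ and the necessary condition $\Gamma\subset R(r)$ differ by the term $-\ln(1-r(Z))$ in the defining inequality.

## 3. Example

Let $X$ be a $3\times3$ table. Take $Z$ to be the six off-diagonal cells, paired by transposition, so that $E_2$ is the family of symmetric tables. Let $E$ consist of the tables concentrated on cells $(1,1)$ and $(2,2)$, and identify such a table with its mass $u$ in cell $(1,1)$. The I-projection onto $E$ simply conditions $r$ on these two cells, and

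$$R(r)=\{u:\ r(1,1)<u<1-r(2,2)\}.$$

First let $r$ be uniform. The correct answer is $u=\frac12$, and $R(\bar r)=(\frac13,\frac23)$. Theorem 2.1 supplies a closed convex set $E_1$ whose symmetric members are exactly the tables in $E$, and for which

$$p_{n,i}(1,1)-\big(0.6+0.05\sin n^{1/3}\big)\to0 .$$

The fitted tables satisfy both constraints in the limit, and successive tables differ by amounts tending to zero. Nevertheless, the first cell oscillates indefinitely between $0.55$ and $0.65$.

Next fix only $r(1,1)=r(2,2)=\varepsilon<\frac12$. By Theorem 2.2, the possible limit sets are exactly the compact intervals, including single points, contained in $(\varepsilon,1-\varepsilon)$.

Finally, let $0<\eta<\varepsilon<1$, and fix

$$r(1,1)=(1-\varepsilon)(1-\eta),\qquad r(2,2)=(1-\varepsilon)\eta.$$

The table $p$ with $u=1-\varepsilon$ lies in $R(r)$, so it is a possible limit. The minimum divergence is $I(\pi(r)\|r)=-\ln(1-\varepsilon)$. As $\eta\to0$,

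$$\frac{I(\pi(r)\|p)}{I(\pi(r)\|r)}\to1,\qquad I(p\|r)\to\infty.$$

Thus the bound $I(\pi(r)\|p)<I(\pi(r)\|r)$ from Lemma 2.1 cannot be improved by any constant factor. Moreover, the divergence attained in the limit can be arbitrarily large while the true minimum is arbitrarily small.
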